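\documentclass{article}
\usepackage[margin=0.85in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\1}{\mathbf 1}

\title{Optimal Regret for Bayesian Optimisation with a Miscalibrated Compiled Belief}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimisation (BO) can now run on Gaussian process (GP) models that a language model compiles from task context, but such models are rarely calibrated. \citet{yu} bound the resulting regret of GP--UCB by the classical term plus a penalty of order $T\sqrt{\bar\kappa_T}$, where $\bar\kappa_T$ is the average KL divergence between the true and compiled beliefs. We show that a penalty linear in $T$ is avoidable. With $N$ designs, information gain $\gamma$ and $\bar\kappa_T\le\kappa$, a different acquisition rule on the same posterior has regret $O(\sqrt{T\gamma(\log N+\kappa)})$. This is minimax optimal, and its leading constant is exact as $\log N+\kappa\to\infty$. For GP--UCB itself we find the sharp penalty, and prove that every deterministic non-decreasing confidence schedule can suffer regret $\Omega(T^{2/3})$ on two designs. For Mat\'ern-$\nu$ priors in dimension $d$ we go below $\sqrt{T\gamma}$: over any KL ball of fixed positive radius, the minimax regret is $\widetilde\Theta(T^{\max\{1/2,\,d/(2\nu+d)\}})$, and the radius need not be known. Miscalibration therefore forces an exponent above $1/2$ exactly when $d>2\nu$.
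\end{abstract}

\section{Introduction}

Bayesian optimisation (BO) maximises a costly objective by keeping a probabilistic belief about it, usually a Gaussian process (GP), and choosing evaluations from that belief. Its classical guarantees take the belief to be correct \citep{srinivas,krause}. This assumption is hard to defend when a large language model (LLM) writes the prior and the pseudo-data from a task description.

\citet{yu} formalise this practice as LLM-compiled BO. Their main regret theorem (Theorem~5.2, stated rigorously as Theorem~A.7) shows that GP--UCB satisfies
\begin{equation}\label{eq:source}
\E R_T\le 2\sqrt{C_{\rm var}\beta_T\gamma T}+\sum_{t=1}^T\E\xi_t+\Delta_{\max}\Bigl(\delta+T\sqrt{\bar\kappa_T/2}\Bigr).
\end{equation}
Here $\gamma$ bounds the compiled information gain, $\beta_T$ and $\delta$ are confidence parameters, $\xi_t$ is the acquisition error, $\Delta_{\max}$ bounds instantaneous regret, and $\bar\kappa_T$ is the average KL miscalibration. The bound is linear in $T$ unless $\bar\kappa_T$ vanishes, and it is vacuous once $\bar\kappa_T\ge2$. We ask how much of this cost comes from the analysis, how much from GP--UCB, and how much from the problem.

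We make three contributions.
(1) We replace \eqref{eq:source} by the minimax-optimal bound $\sqrt{2C_{\rm var}\gamma T(\log N+\kappa)}+\sum_t\E\xi_t$, valid for $N$ designs when $\bar\kappa_T\le\kappa$. Only the acquisition rule changes, and bounded regret is no longer assumed.
(2) We sharpen \eqref{eq:source} for GP--UCB and prove that GP--UCB cannot reach the optimal rate.
(3) For Mat\'ern priors we find the minimax exponent over a KL ball in every dimension and smoothness, together with the exact trade-off between calibrated and miscalibrated regret exponents.

\section{Related work}

For a calibrated GP, randomised GP--UCB has expected regret $O(\sqrt{T\gamma\log N})$ \citep{takeno}. For Mat\'ern kernels, bounds of this type give $\widetilde O(T^{(\nu+d)/(2\nu+d)})$ \citep{vakili}. The geometry of sample paths permits rates near $\sqrt T$, as shown by \citet{scarlett} in one dimension, by \citet{iwazaki} with high probability for sufficiently smooth kernels, and by \citet{zheng} in expectation for $\nu>2$. The last work bounds the mean number of near-optimal cells. We need an exponential moment of such a count, because a first moment does not survive a KL change of measure.

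Under a wrong prior, \citet{russo} pay a supremum of the density ratio, and \citet{simchowitz} pay $T^2$ times a total-variation distance. \citet{cai} obtain a non-vanishing per-round KL penalty for Thompson sampling, with an example in which risky arms are never tried; our first example for GP--UCB is similar. Apart from \eqref{eq:source}, the closest result is that of \citet{imagination}, who obtain an excess of order $\sqrt{T\,\KL}$ for Gaussian agents in Bernoulli bandits. They assume that the agent's belief remains optimistic in expectation, which we do not. Work on uniform-norm misspecification \citep{bogunovic,maran} concerns a different error model, in which a linear term is unavoidable.

Several of our tools are borrowed. A bonus proportional to the variance appears in K-learning \citep{odonoghue}. Bounding a selection bias by a change of measure follows \citet{russozou}, and choosing an action distribution against a divergence-penalised adversary follows \citet{foster}. Our Mat\'ern policy combines refinement of near-optimal regions \citep{kleinberg}, local polynomial models \citep{liuwang} and barycentric spanners \citep{awerbuch}. Hiding a bump in a rarely visited region is the usual route to lower bounds on adaptation \citep{locatelli,hadiji}. To our knowledge, the optimal KL-robust rates below have not appeared before.

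\section{Miscalibrated BO as contextual decision making}\label{sec:setting}

\paragraph{The general setting.} We use the model of \citet{yu}. The design space $\X$ has $N\ge2$ elements. At round $t$ the objective is a random vector $F_t\in\mathbb R^\X$, the visible context is $C_t$, and a compiler produces an artefact $A_t$ with $F_t\perp A_t\mid C_t$. The true belief $P_t=\mathcal L(F_t\mid C_t)$ is arbitrary. The artefact declares a belief $\Pi_t=\mathcal N(m_t,\Sigma_t)$, with variances $v_t(x)=\Sigma_t(x,x)$. The policy selects $x_t$, possibly using fresh randomness. Write
\[
r_t=\max_xF_t(x)-F_t(x_t),\quad R_T=\sum_{t=1}^Tr_t,\quad
\kappa_t=\E\,\KL(P_t\|\Pi_t),\quad \bar\kappa_T=\frac1T\sum_{t=1}^T\kappa_t .
\]
The declared beliefs come from one compiled GP $Q$ on design--state pairs, with prior variances at most $\bar v$. This GP is conditioned on past observations, using declared noise variances $\sigma_t^2\in(0,\sigma^2]$, and restricted to the current state $z_t$. The true noise law is unrestricted. Let $\gamma>0$ be an almost-sure bound on $\frac12\sum_{t\le T}\log(1+v_t(x_t)/\sigma_t^2)$, such as the maximum information gain. Concavity of the logarithm gives the usual inequality
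\begin{equation}\label{eq:V}
\sum_{t=1}^Tv_t(x_t)\le V:=C_{\rm var}\gamma,\qquad C_{\rm var}=\frac{2\bar v}{\log(1+\bar v/\sigma^2)} .
\end{equation}

\paragraph{Errors confined to the prior.} An important special case has $F_t=F(\cdot,z_t)$ for a single $F\sim P$, and a correct declared noise law. The context consists of past evaluations and the current state, and states and noise levels depend only on the past and on independent randomness. The compilation error is then the policy-independent number $K=\KL(P\|Q)$. Lemma~\ref{lem:measure} shows that $\bar\kappa_T\le K$.

\paragraph{The Mat\'ern setting.} Here the error is confined to the prior, there is no state, and the noise is independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The design space is $[0,1]^d$; for upper bounds it may be any non-empty compact subset, including a finite one. The prior is $Q=\mathrm{GP}(m,k)$ with $m$ continuous, and $P$ is any law on $C(\X)$. We assume that the reproducing kernel Hilbert space (RKHS) of $k$ is the Sobolev space $H^{\nu+d/2}([0,1]^d)$, with an equivalent norm $\|\cdot\|_k$, for some $\nu>0$. This holds for Mat\'ern-$\nu$ kernels, also after conditioning on finitely many noisy pseudo-observations. We put $a=d/(2\nu)$.

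\section{Acting on a miscalibrated belief}

A confidence bound gives up on a design that lies $\sqrt{\beta_t}$ standard deviations below the best one. Making that design optimal with probability $p$ costs only about $p\beta_t$ in KL divergence. Both policies below therefore demand more standard deviations of evidence when the possible loss is larger.

\subsection{Variance-balanced acquisition}\label{sec:rule}

Fix $\eta>0$. The \emph{variance-balanced rule} draws $x_t$ from a probability vector $\pi_t$ that maximises the concave quadratic
\[
J_t(\pi)=\pi^\top m_t+\frac\eta2\bigl(\pi^\top v_t-\pi^\top\Sigma_t\pi\bigr).
\]
Approximate solutions are allowed. With $e_x$ the coordinate vector of $x$, define
\[
u_t(x)=m_t(x)+\frac\eta2(e_x-\pi_t)^\top\Sigma_t(e_x-\pi_t),\qquad \xi_t=\max_xu_t(x)-\pi_t^\top u_t .
\]
Expanding the square gives $\pi_t^\top u_t=J_t(\pi_t)$, and shows that $u_t$ differs from $\nabla J_t(\pi_t)$ by a constant. Thus the acquisition error $\xi_t$ is computable, and it vanishes at an exact maximiser.

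\subsection{Graded elimination}

In the Mat\'ern setting, \emph{graded elimination} removes designs in phases with target accuracies $h=1/2,1/4,\dots$. Each phase fits local polynomials on cells of side $w$, where $w^{2\nu}$ is of order $h^2/(\log T+\eta h)$. The term $\log T$ would suffice for a calibrated prior. The term $\eta h$ makes the early phases look for narrow peaks that the prior regards as implausible. Appendix~\ref{app:upper} specifies the policy.

\section{Theory}

Our first result settles the worst-case dependence on miscalibration in the general setting.

\begin{theorem}[Optimal regret under compilation miscalibration]\label{thm:general}
For every $\eta>0$, the variance-balanced rule satisfies
\[
\E R_T\le\frac{T(\log N+\bar\kappa_T)}{\eta}+\frac{\eta V}{2}+\sum_{t=1}^T\E\xi_t .
\]
If $\bar\kappa_T\le\kappa$ and $\eta$ is tuned to $\kappa$, the first two terms total at most $\sqrt{2VT(\log N+\kappa)}$. As a function of $(V,T,N,\kappa)$, this is minimax optimal up to a universal factor, which tends to one as $\log N+\kappa\to\infty$.
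\end{theorem}

Appendix~\ref{app:general} contains the rigorous version. The choice $\eta=\sqrt{2T\log N/V}$ needs no knowledge of $\bar\kappa_T$ and, with exact maximisation, gives
\begin{equation}\label{eq:untuned}
\E R_T\le\sqrt{2VT\log N}\,\Bigl(1+\frac{\bar\kappa_T}{2\log N}\Bigr).
\end{equation}
So the miscalibration may persist, or even grow, while average regret vanishes. For equal $\bar\kappa_T$, \eqref{eq:untuned} is smaller than \eqref{eq:source} under the schedule of \citet{yu} whenever the latter bound is non-trivial. Each policy has its own $\bar\kappa_T$, but the next result separates the policies at equal $K$ as well.

\begin{theorem}[The sharp penalty for GP--UCB]\label{thm:ucb}
The last term of \eqref{eq:source} can be replaced by $2\Delta_{\max}(T\bar\kappa_T+\sqrt{\delta T})/\log(T/\delta)$. Conversely, fix $\kappa\in(0,1]$ and consider problems with two designs, $\gamma=O(\log T)$ and $K\le\kappa$. The worst-case regret of GP--UCB is $\Omega(\kappa T/\log T)$ for a logarithmic schedule, and $\Omega(\kappa^{1/3}T^{2/3})$ for every deterministic non-decreasing schedule.
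\end{theorem}

On these problems \eqref{eq:untuned} is $O(\sqrt{T\log T})$. Appendix~\ref{app:ucb} gives the details.

The lower bound in Theorem~\ref{thm:general} chooses the kernel adversarially. For the Mat\'ern kernels common in practice, the rate $\sqrt{T\gamma}$ can be improved polynomially.

\begin{theorem}[Minimax exponent for a miscalibrated Mat\'ern prior]\label{thm:matern}
Without knowing $K$, graded elimination achieves
\[
\E R_T=\widetilde O\bigl((1+K)\,T^{\max\{1/2,\;d/(2\nu+d)\}}\bigr)
\]
for every $P$. No policy has a smaller exponent over a KL ball of fixed positive radius. Moreover, let $d>2\nu$ and $\rho\in[1/2,d/(2\nu+d)]$. Among policies with calibrated regret $\widetilde O(T^\rho)$, the best worst-case regret over that ball is $\widetilde\Theta(T^{1-2\nu\rho/d})$.
\end{theorem}

For the Mat\'ern-$5/2$ kernel, the exponent falls from the information-gain value $11/16$ to $1/2$ when $d=3$, and from $5/6$ to $2/3$ when $d=10$. Up to dimension five, one policy has regret $\widetilde O(\sqrt T)$ under every fixed finite compilation error. In higher dimensions no policy does. Appendices~\ref{app:upper} and~\ref{app:lower} prove the two directions.

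\section{Conclusion}

A compiled belief need not become calibrated for BO to have sublinear regret. In the worst case, miscalibration simply adds to $\log N$ under the square root, and the nearly linear cost for standard GP--UCB is caused by its acquisition rule. For Mat\'ern priors, the cost of robustness changes at $d=2\nu$.

Three limitations remain. The square-root dependence on a large $\bar\kappa_T$ requires tuning, and Appendix~\ref{app:general} shows that this is unavoidable in the general setting. The Mat\'ern result assumes a stationary objective and correct noise, and we do not claim that it is optimal in logarithmic factors or in a growing $K$. Finally, all bounds concern expected regret and require a finite divergence.

\appendix
\numberwithin{equation}{section}

\section{Theory: proofs and qualifications}

This appendix proves the results in the order of the main text. Throughout, $T\ge2$, $\Phi$ is the standard normal distribution function, and $\bar\Phi=1-\Phi$.

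\subsection{Optimal regret under compilation miscalibration}\label{app:general}

For $\ell>0$ define $\Psi(\ell)=\int_0^\infty\bigl(1-\exp(-e^\ell\bar\Phi(u))\bigr)\,du$.

\begin{theorem}[Optimal regret: rigorous version]\label{thm:general-r}
(i) In the general setting, the first inequality of Theorem~\ref{thm:general} holds for every $\eta>0$. If $\eta=\sqrt{2T(\log N+\kappa)/V}$ and $\bar\kappa_T\le\kappa$, then $\E R_T\le\sqrt{2VT(\log N+\kappa)}+\sum_t\E\xi_t$.

(ii) Let $N\ge2$, $\kappa\ge0$ and $\gamma,\sigma>0$, and put $\bar v=\sigma^2(e^{2\gamma/T}-1)$, so that $V=T\bar v$. There is an instance with these parameters and correct noise on which every policy has $\bar\kappa_T=\kappa$ and
\[
\E R_T\ge\sqrt{VT}\,\Psi(\log N+\kappa).
\]
Furthermore, $\liminf_{\ell\to\infty}\Psi(\ell)/\sqrt{2\ell}\ge1$ and $\inf_{\ell\ge\log2}\Psi(\ell)/\sqrt\ell>0$.
\end{theorem}

\begin{lemma}[Change of measure]\label{lem:measure}
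For probability measures $P,Q$ and measurable $g\ge0$,
\begin{equation}\label{eq:dv}
\E_Pg\le\KL(P\|Q)+\log\E_Qe^g .
\end{equation}
If the error is confined to the prior, then $\kappa_t\le K$ for every policy and every $t$.
\end{lemma}

\begin{proof}
The first claim is the Donsker--Varadhan inequality. For the second, run the policy with $F\sim P$ and with $F\sim Q$. The law of $C_t$ given $F$ is the same in both cases, so the two joint laws of $(F,C_t)$ have divergence $K$. By the chain rule, the expected divergence between the two posteriors of $F$ is at most $K$. Their restrictions to $\X\times\{z_t\}$ are $P_t$ and $\Pi_t$, and restriction cannot increase divergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general-r}]
(i) Condition on $(C_t,A_t)$. Then $F_t\sim P_t$ and $x_t\sim\pi_t$ are independent. The conditional mean of $r_t$ is therefore $\E_{P_t}g$, where $g(f)=\max_xf(x)-\pi_t^\top f\ge0$. Under the declared Gaussian law,
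\[
\E_{\Pi_t}e^{\eta g}\le\sum_x\E_{\Pi_t}e^{\eta(e_x-\pi_t)^\top f}
=\sum_xe^{\eta(u_t(x)-\pi_t^\top m_t)}
\le N\exp\Bigl(\eta\xi_t+\frac{\eta^2}2\pi_t^\top v_t\Bigr),
\]
because $u_t(x)\le J_t(\pi_t)+\xi_t$ and $\pi_t^\top\Sigma_t\pi_t\ge0$. Applying \eqref{eq:dv} to $\eta g$ gives
\[
\E_{P_t}g\le\frac{\KL(P_t\|\Pi_t)+\log N}{\eta}+\xi_t+\frac\eta2\pi_t^\top v_t .
\]
Take expectations, note that $\E\,\pi_t^\top v_t=\E\,v_t(x_t)$, sum over $t$, and use \eqref{eq:V}. The tuned bound follows by substitution.

(ii) For $Z\sim\mathcal N(0,I_N)$ with coordinate average $\bar Z$, let $Q_0$ be the law of $f(x)=\sqrt{\bar vN/(N-1)}\,(Z_x-\bar Z)$. Its coordinates have variance $\bar v$, are negatively correlated, and sum to zero. Put $W=\max_xf(x)/\sqrt{\bar v}\ge0$. Let $P_0$ be $Q_0$ conditioned on the upper tail event of $W$ that has probability $e^{-\kappa}$. Then $\KL(P_0\|Q_0)=\kappa$. By exchangeability, every coordinate has mean zero under $P_0$.

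Take $z_t=t$. Let the vectors $F_t$ be independent, with true law $P_0$ and compiled law $Q_0$. Every policy then has $P_t=P_0$, $\Pi_t=Q_0$, information gain $\gamma$, and $\E R_T=T\sqrt{\bar v}\,\E_{P_0}W=\sqrt{VT}\,\E_{P_0}W$.

Slepian's comparison with independent coordinates gives $Q_0(W\le u)\le\Phi(u)^N\le e^{-N\bar\Phi(u)}$. Since $c(1-e^{-y})\ge1-e^{-cy}$ for $c\ge1$ and $y\ge0$,
\[
P_0(W>u)=\min\{1,e^\kappa Q_0(W>u)\}\ge1-\exp\bigl(-Ne^\kappa\bar\Phi(u)\bigr).
\]
Integration yields $\E_{P_0}W\ge\Psi(\log N+\kappa)$. For fixed $c\in(0,1)$ we have $e^\ell\bar\Phi(c\sqrt{2\ell})\to\infty$, which proves the limit claim. The last claim follows because $\Psi$ is positive and increasing.
\end{proof}

In (ii) we have $V\ge2\sigma^2\gamma$. Hence the order $\sqrt{T\gamma(\log N+\kappa)}$ is also optimal when $\bar v$ and $\sigma$ are fixed and $\gamma\le\frac T2\log(1+\bar v/\sigma^2)$.

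\paragraph{Comparison with the earlier bound.} Put $y=\sqrt{V\log N/(2T)}$ and omit acquisition errors. Per round, \eqref{eq:untuned} equals $2y+y\bar\kappa_T/\log N$. The schedule of \citet{yu} has $\beta_T\ge2\log N$, so per round \eqref{eq:source} is at least $4y+\Delta_{\max}\sqrt{\bar\kappa_T/2}$. If this is below the trivial bound $\Delta_{\max}$, then $y<\Delta_{\max}/4$ and $\bar\kappa_T<2$. Consequently $y\bar\kappa_T/\log N\le\Delta_{\max}\sqrt{\bar\kappa_T/2}\,/(2\log2)$, and \eqref{eq:untuned} is the smaller bound.

\paragraph{Tuning is necessary in general.} Let the compiled prior have $F(0)=0$ and $F(1)\sim\mathcal N(-1,v)$, with $v=1/(8\log(2T))$ and unit noise. Suppose a policy has expected regret $R^0$ when this model is correct, and let $n$ count its evaluations of design~1. The event $E=\{|F(1)+1|\le1/2\}$ has probability at least $1-1/T$. Thus $\E[n\1_E]\le2R^0$ and $\E n\le2R^0+1$.

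Now raise the objective at design~1 by $2$ and bias its noise by $-2$, so that the observations are unchanged. The true posterior is the compiled one shifted by $2$, and $1/v_t(1)\le1/v+n$. Therefore
\[
\bar\kappa_T\le16\log(2T)+4R^0+2,\qquad \E R_T\ge\tfrac12\E[(T-n)\1_E]\ge\tfrac12(T-1)-R^0 .
\]
If $R^0=\widetilde O(\sqrt T)$, regret is linear at $\bar\kappa_T=\widetilde O(\sqrt T)$. This matches, up to logarithms, the level at which \eqref{eq:untuned} becomes linear. In particular, no single policy satisfies the tuned bound for all $\kappa$.

\subsection{The sharp penalty for GP--UCB}\label{app:ucb}

GP--UCB maximises $m_t(x)+\sqrt{\beta_tv_t(x)}$ up to error $\xi_t$, for a deterministic non-decreasing sequence $\beta_t\ge0$. Let $\mathcal E_t$ be the event that $|F_t(x)-m_t(x)|\le\sqrt{\beta_tv_t(x)}$ for all $x$.

\begin{theorem}[Penalty for GP--UCB: rigorous version]
(i) Assume $r_t\le\Delta_{\max}$ and $\Pi_t(\mathcal E_t^c)\le\delta_t$, where $\sum_t\delta_t\le\delta\in(0,1)$. Then
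\[
\E R_T\le2\sqrt{\beta_TVT}+\sum_t\E\xi_t+\Delta_{\max}T\inf_{\lambda>0}\frac{\bar\kappa_T+\log(1+(e^\lambda-1)\delta/T)}{\lambda}.
\]
(ii) Let $\xi_t=0$, $\kappa\in[2/T,1]$ and $b=\beta_{\lceil T/2\rceil}$. Consider stationary instances with $N=2$, $\bar v=\sigma=1$, $\gamma\le\frac12\log(1+T)$, $r_t\le2$, and error confined to the prior with $K\le\kappa$. One such instance has
\[
\E R_T\ge\frac{\kappa T}{16\max\{b,\log(4T)\}} .
\]
If $b_0:=\min\{b,T\}\ge200$, another has $\E R_T\ge\sqrt{b_0T}/32$.
\end{theorem}

In (i), Hoeffding's lemma bounds the logarithm by $\lambda\delta/T+\lambda^2/8$, so the result always implies \eqref{eq:source}. Choosing $\lambda=\frac12\log(T/\delta)$ gives the form in Theorem~\ref{thm:ucb}. In (ii), put $b_*=(\kappa^2T)^{1/3}$ and suppose $b_*\ge\max\{200,\log(4T)\}$. The first instance when $b\le b_*$, and the second otherwise, has regret at least $\kappa^{1/3}T^{2/3}/32$.

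\begin{proof}
(i) On $\mathcal E_t$, comparing upper confidence bounds gives $r_t\le2\sqrt{\beta_tv_t(x_t)}+\xi_t$. By Cauchy--Schwarz and \eqref{eq:V}, these rounds contribute at most the first two terms. Applying \eqref{eq:dv} conditionally to $\lambda\1_{\mathcal E_t^c}$ gives $\lambda\Pr(\mathcal E_t^c)\le\kappa_t+\log(1+(e^\lambda-1)\delta_t)$. Sum over $t$ using concavity, and multiply by $\Delta_{\max}/\lambda$.

(ii) In both instances $F(0)=0$ under the true and compiled laws, so design~0 always has score zero.

For the first, put $b'=\max\{b,\log(4T)\}$ and $v=1/(2b')$, and compile $F(1)\sim\mathcal N(-1,v)$. Let $P_\pm$ be $\mathcal N(\pm1,v)$ conditioned to lie within $1$ of its mean. The conditioning event has probability $q\ge1-1/(2T)$. Direct calculation gives $\KL(P_-\|Q)=-\log q\le1/T$ and $\KL(P_+\|Q)=-\log q+4b'$. Take $P=(1-p)P_-+pP_+$ with $p=\kappa/(8b')$; convexity gives $K\le\kappa$. For $t\le\lceil T/2\rceil$, the untried design~1 has score at most $-1+1/\sqrt2<0$, so it remains untried. Each such round has expected regret $p$.

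For the second, put $g=\frac14\sqrt{b_0/T}$ and compile $F(1)\sim\mathcal N(-g,1/T)$. Let $P$ be this law conditioned on $|F(1)+g|\le1$. Chebyshev's inequality gives $K\le2/T$. Under $Q$, the posterior mean $m_t(1)$ is a martingale with variance at most $1/T$. By the Kolmogorov and Chebyshev inequalities, the event
\[
\max_{t\le T}|m_t(1)+g|\le g,\qquad |F(1)+g|\le g/2
\]
has probability at least $1-80/b_0\ge1/2$ under $Q$. It lies inside the conditioning event, so the same bound holds under $P$. Since $v_t(1)\ge1/(2T)$, on this event design~1 has score at least $-2g+2\sqrt2g>0$ for all $t\ge\lceil T/2\rceil$. Each of these rounds costs at least $g/2$, so $\E R_T\ge Tg/8$.
\end{proof}

\subsection{Mat\'ern priors: the upper bound}\label{app:upper}

From now on, constants $c,C>0$ depend only on $m,k,d,\nu,\sigma$. We assume $K<\infty$, so $Q$-null events are $P$-null. Put $G=F-m$, $s=\nu+d/2$ and $\alpha=\min\{\nu,1\}/2$. A \emph{$w$-cell} is a set $w(i+[0,1)^d)$ with $i\in\mathbb Z^d$. Let $\mathbf p(x)\in\mathbb R^D$ list the monomials of degree at most $\lfloor\nu\rfloor$.

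\paragraph{The policy.} Divide $[0,1]^d$ into closed cubes of side $1/\lceil T^{1/\alpha}\rceil$. From each cube meeting $\X$, take a maximiser of $m$ on the intersection. These points form the candidate set $S_1$, of size $n_0$. Put $n_*=Dn_0^{D+1}$ and $L=4\log(2n_*T)\le C\log T$. With $c_0$ from Lemma~\ref{lem:sobolev}, define $h_j,w_j,n_j$ for $j\ge1$ by
\[
h_j=2^{-j},\qquad c_0w_j^\nu=\frac{h_j}{\sqrt{L+\eta h_j}},\qquad n_j=\bigl\lceil2D^2\sigma^2L/h_j^2\bigr\rceil .
\]
Phases $j=1,2,\dots$ proceed as follows until $T$ evaluations have been made.
\begin{enumerate}
\item In each $w_j$-cell meeting $S_j$, consider the vectors $\mathbf p(x)$ of its points in $S_j$. Choose among them a basis $\mathbf p(x^1),\dots,\mathbf p(x^q)$ of their span with maximal volume. By Cramer's rule, each of the vectors is $\mathbf p(x)=\sum_i\lambda_i(x)\mathbf p(x^i)$ with $|\lambda_i(x)|\le1$.
\item Evaluate each $x^i$ in a block of $n_j$ rounds, with average response $\bar y_i$. Within the cell, set $\hat F_j(x)=m(x)+\sum_i\lambda_i(x)(\bar y_i-m(x^i))$.
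\item Keep $S_{j+1}=\{x\in S_j:\hat F_j(x)\ge\max_{S_j}\hat F_j-4h_j\}$.
\end{enumerate}

\begin{theorem}[Mat\'ern upper bound: rigorous version]\label{thm:upper}
For every $\eta\in[1,\sqrt T]$ and every $P$, graded elimination satisfies
\[
\E_PR_T\le C(1+K)(\log T)^{2+2a}\bigl(\sqrt T+\eta^a\bigr)+\frac{148KT}{\eta}.
\]
\end{theorem}

The choice $\eta=T^{\min\{1/2,1/(1+a)\}}$ gives the first bound of Theorem~\ref{thm:matern}, since $a/(1+a)=d/(2\nu+d)$. The choice $\eta=T^{\rho/a}$ gives the upper half of its trade-off.

Fix a smooth $\varphi$ with compact support in $(-1,2)^d$, values in $[0,1]$, and $\varphi=1$ on $[0,1]^d$. Write $\varphi_{w,i}(x)=\varphi(x/w-i)$.

\begin{lemma}[Consequences of the Sobolev norm]\label{lem:sobolev}
There are constants $c_0,c_1\ge1$ for which the following hold.
\begin{enumerate}
\item[(a)] The H\"older norm on $\X$ satisfies $\E_P\|G\|_{C^\alpha}\le K+C$.
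\item[(b)] Suppose $x,x^1,\dots,x^q$ lie in one $w$-cell, $q\le D$, and $\mathbf p(x)=\sum_i\lambda_i\mathbf p(x^i)$ with $|\lambda_i|\le1$. Then $G(x)-\sum_i\lambda_iG(x^i)$ has standard deviation at most $c_0w^\nu$ under $Q$.
\item[(c)] If $w\le1$ and $I$ is a finite subset of one residue class of $\mathbb Z^d$ modulo $3$, then $\|\sum_{i\in I}b_i\varphi_{w,i}\|_k^2\le c_1w^{-2\nu}\sum_ib_i^2$ for all real $b_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every $h$ with $\|h\|_k\le1$ extends to a function of norm at most $C$ in $H^s(\mathbb R^d)$. For a finitely supported signed measure $\mu$, Fourier inversion and Cauchy--Schwarz therefore give
\begin{equation}\label{eq:fourier}
\operatorname{Var}_Q\mu(G)=\sup_{\|h\|_k\le1}\mu(h)^2\le C\int|\hat\mu(\omega)|^2(1+|\omega|^2)^{-s}\,d\omega .
\end{equation}

(a) Fix $\alpha'\in(\alpha,2\alpha)$. Using $|1-e^{\mathrm iy}|\le2|y|^{\alpha'}$ in \eqref{eq:fourier} gives $\operatorname{Var}_Q(G(x)-G(x'))\le C|x-x'|^{2\alpha'}$. By Kolmogorov's criterion, $\|G\|_{C^\alpha}$ is finite almost surely on the whole cube. Fernique's theorem says that an almost surely finite measurable seminorm of a Gaussian vector has a finite square-exponential moment. Hence $\E_Q\exp\|G\|_{C^\alpha}\le C$, and \eqref{eq:dv} applies.

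(b) The measure $\mu=\delta_x-\sum_i\lambda_i\delta_{x^i}$ annihilates polynomials of degree at most $\lfloor\nu\rfloor$. Taylor expansion about $x$ gives $|\hat\mu(\omega)|\le C\min\{1,(w|\omega|)^{\lfloor\nu\rfloor+1}\}$. Bound the weight in \eqref{eq:fourier} by $|\omega|^{-2\nu-d}$. The integral converges because $0<\nu<\lfloor\nu\rfloor+1$, and by scaling it is at most $Cw^{2\nu}$.

(c) The supports are disjoint. Thus the sum has squared $L^2(\mathbb R^d)$ norm at most $Cw^d\sum b_i^2$ and, for $n=\lceil s\rceil$, squared $H^n(\mathbb R^d)$ norm at most $Cw^{d-2n}\sum b_i^2$. Apply $\|h\|_{H^s}\le\|h\|_{L^2}^{1-s/n}\|h\|_{H^n}^{s/n}$ and restrict to the cube.
\end{proof}

\begin{lemma}[Near-ties among independent Gaussians]\label{lem:ties}
Let $Y_1,\dots,Y_n$, with $n\le n_0$, be independent Gaussians with arbitrary means and common variance $\tau^2$. If $0<\epsilon\le\tau/\sqrt{2\log(2n_0)}$, then $M=\#\{i:Y_i\ge\max_lY_l-\epsilon\}$ satisfies $\E e^{M/72}\le e^2$.
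\end{lemma}

\begin{proof}
Put $z_0=\sqrt{2\log(2n_0)}\ge1$ and $\theta=\epsilon/\tau\le1/z_0$. We claim that $\bar\Phi(z-\theta)\le e^3\bar\Phi(z)+1/n_0$ for all $z$. If $z-\theta\ge z_0$, the Gaussian tail bound suffices. Otherwise $z\le z_0+1$, and the Mills-ratio bound $\Phi'(u)/\bar\Phi(u)\le1+u_+$ gives $\log(\bar\Phi(z-\theta)/\bar\Phi(z))\le\theta(z_0+2)\le3$.

Hence $\Lambda(y)=\sum_i\Pr(Y_i\ge y)$ satisfies $\Lambda(y-\epsilon)\le e^3\Lambda(y)+1$. For $\lambda\in(0,n)$ choose $y$ with $\Lambda(y)=\lambda$. By independence, $\Pr(\max_iY_i<y)\le e^{-\lambda}$. Outside that event, $M\le M':=\#\{i:Y_i\ge y-\epsilon\}$, and
\[
\E e^{M'}\le\exp\bigl((e-1)(e^3\lambda+1)\bigr)\le e^{35\lambda+2}.
\]
Markov's inequality gives $\Pr(M\ge36\lambda+2)\le2e^{-\lambda}$, which also holds trivially for $\lambda\ge n$. Integrating this tail yields $\E e^{M/72}\le3e^{1/36}\le e^2$.
\end{proof}

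\begin{lemma}[Near-optimal cells under miscalibration]\label{lem:cells}
Let $w\le1$ and $0<\epsilon\le w^\nu/\sqrt{c_1L}$. Under $P$, the expected number of $w$-cells containing some $x\in S_1$ with $F(x)\ge\max_{S_1}F-\epsilon$ is at most $72\cdot3^d(K+2)$.
\end{lemma}

\begin{proof}
Let $I$ index the $w$-cells in one residue class modulo $3$ that meet $S_1$, and put $\tau^2=w^{2\nu}/c_1$. For a signed measure $\mu$ on $S_1$, set $b_i=\mu(\varphi_{w,i})$. The equality in \eqref{eq:fourier} and Lemma~\ref{lem:sobolev}(c) give
\[
\sum_ib_i^2=\mu\Bigl(\sum_ib_i\varphi_{w,i}\Bigr)\le\bigl(\operatorname{Var}_Q\mu(G)\bigr)^{1/2}\tau^{-1}\Bigl(\sum_ib_i^2\Bigr)^{1/2}.
\]
So $k-\tau^2\sum_{i\in I}\varphi_{w,i}\otimes\varphi_{w,i}$ is positive semidefinite on $S_1$. Under $Q$ we may therefore write $F=F'+\tau\sum_{i\in I}Z_i\varphi_{w,i}$ on $S_1$, where the $Z_i$ are independent standard Gaussians, independent of $F'$.

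On cell $i\in I$ this reads $F=F'+\tau Z_i$. Given $F'$, the maxima $Y_i$ of $F$ over the candidates in these cells are thus independent Gaussians of variance $\tau^2$. Since $L\ge2\log(2n_0)$, Lemma~\ref{lem:ties} gives $\E_Qe^{M/72}\le e^2$ for their near-tie count $M$. This count is a function of $F$, so \eqref{eq:dv} gives $\E_PM\le72(K+2)$. A cell within $\epsilon$ of the overall maximum is within $\epsilon$ of the maximum of its class. Sum over the $3^d$ classes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Interpolation errors.} Consider all tuples $(x,x^1,\dots,x^q)$ in $S_1$ such that the $\mathbf p(x^i)$ are linearly independent and their span contains $\mathbf p(x)$. There are at most $n_*$ tuples. Each determines coefficients $\lambda_i$ and an error $G(x)-\sum_i\lambda_iG(x^i)$. Let $B$ be the maximum over tuples of the absolute error divided by its $Q$-standard deviation, with $0/0=0$. Then $\E_Qe^{B^2/4}\le\sqrt2\,n_*$. So $U=(B^2-L)_+$ satisfies $\E_Qe^{U/4}\le1+1/T$, and \eqref{eq:dv} gives
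\begin{equation}\label{eq:U}
\E_PU\le4K+4/T .
\end{equation}
Put $\bar h=U/\eta$ and $b_j=\sqrt{h_j\bar h}\,\1\{h_j<\bar h\}$. A geometric sum shows that $\sum_jb_j\le3.5\,\bar h$. By Lemma~\ref{lem:sobolev}(b), every interpolation error in phase $j$ is at most
\[
Bc_0w_j^\nu\le h_j\sqrt{\frac{L+\eta\bar h}{L+\eta h_j}}\le\max\{h_j,b_j\}.
\]

\emph{Noise and discretisation.} Given $F$ and the past, the average noise in a block of phase $j$ exceeds $h_j/D$ in absolute value with probability at most $2e^{-L}\le T^{-2}$. There are at most $T$ blocks. Given $F$, the probability that this happens in some completed block is thus at most $1/T$. That event adds at most $2\E_P\|F\|_\infty$ to the expected regret. Also, the construction of $S_1$ gives $\max_\X F-\max_{S_1}F\le C\|G\|_{C^\alpha}/T$. By Lemma~\ref{lem:sobolev}(a), these two effects together cost at most $C(1+K)$.

It remains to sum the gaps $r(x)=\max_{S_1}F-F(x)$ on the event that every completed phase satisfies
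\begin{equation}\label{eq:acc}
|\hat F_j-F|\le2h_j+b_j\quad\text{on }S_j .
\end{equation}

\emph{Surviving designs.} Let $f_j=\max_{S_j}F$. If $b_j=0$, then \eqref{eq:acc} shows that a maximiser of $F$ on $S_j$ survives, so $f_{j+1}=f_j$. If $b_j>0$, then $h_j\le b_j$, and the surviving maximiser of $\hat F_j$ gives $f_{j+1}\ge f_j-6b_j$. In either case, every $x\in S_{j+1}$ has $F(x)\ge f_j-8h_j-2b_j$. Summing these losses, for $j\ge2$ and $x\in S_j$ we obtain
\begin{equation}\label{eq:gap}
r(x)\le16h_j+21\bar h\le37\max\{h_j,\bar h\}.
\end{equation}

\emph{Late phases.} By \eqref{eq:gap}, the phases $j\ge2$ with $h_j\le\max\{\bar h,T^{-1/2}\}$ together cost at most $37(TU/\eta+\sqrt T)$. By \eqref{eq:U}, this has mean at most $148KT/\eta+C\sqrt T$.

\emph{Early phases.} There are at most $\log_2T$ indices $j$ with $h_j>T^{-1/2}$. For each, put $W_j=\min\{1,(37h_j\sqrt{c_1L})^{1/\nu}\}$, and let $M_j$ count the $W_j$-cells containing a candidate with $r(x)\le37h_j$. We have $\E_PM_j\le C(1+K)$, by Lemma~\ref{lem:cells} if $W_j<1$ and because $M_j\le2^d$ otherwise.

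If $j\ge2$ and $h_j>\bar h$, these cells cover $S_j$ by \eqref{eq:gap}. Each meets at most $(2+W_j/w_j)^d\le CL^{2a}(1+\eta h_j)^a$ of the $w_j$-cells. Each $w_j$-cell receives at most $Dn_j\le CL/h_j^2$ evaluations, whose gaps are at most $37h_j$. The phase therefore costs at most
\[
CM_jL^{1+2a}\bigl(h_j^{-1}+\eta^ah_j^{a-1}\bigr)\le CM_jL^{1+2a}\bigl(\sqrt T+\eta^a\bigr).
\]
Here we used $\eta^ah_j^{a-1}\le\eta^a$ when $a\ge1$, and $\eta^ah_j^{a-1}\le T^{a/2}T^{(1-a)/2}$ when $a<1$.

Finally, phase~1 uses at most $CL(L+\eta)^a$ evaluations, each with gap at most $2\|F\|_\infty$. Taking expectations and adding all contributions proves the theorem.
\end{proof}

\subsection{Mat\'ern priors: the lower bounds}\label{app:lower}

Let $\X=[0,1]^d$. For a fixed policy, write $\mathcal R(K)=\sup\{\E_PR_T:\KL(P\|Q)\le K\}$. Thus $\mathcal R(0)$ is its calibrated regret.

\begin{theorem}[Mat\'ern lower bounds: rigorous version]
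For every policy and every $K\in(0,1]$,
\begin{align}
\mathcal R(K)&\ge cKT\,(1+\mathcal R(0))^{-2\nu/d},\label{eq:trade}\\
\mathcal R(K)&\ge cK\sqrt T/\log T.\label{eq:root}
\end{align}
\end{theorem}

Since $\mathcal R(K)\ge\mathcal R(0)$, \eqref{eq:trade} implies $1+\mathcal R(K)\ge c(KT)^{d/(2\nu+d)}$. With \eqref{eq:root} and monotonicity in $K$, this gives the minimax exponent in Theorem~\ref{thm:matern}. Substituting $\mathcal R(0)=\widetilde O(T^\rho)$ into \eqref{eq:trade} gives the lower half of the trade-off.

\begin{proof}
We use three standard facts about Gaussian measures \citep{bogachev}. First, the support of $Q$ is $m$ plus the closure of the RKHS in $C(\X)$. Our RKHS contains all smooth functions, so every non-empty open set has positive probability. Second, translating $Q$ by an RKHS element $\psi$ gives divergence $\|\psi\|_k^2/2$. Third, for such $\psi\ne0$ we can write $F=F'+\zeta\psi$ under $Q$, with $\zeta\sim\mathcal N(0,\|\psi\|_k^{-2})$ independent of $F'$.

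Suppose $\KL(P_1\|Q)\le H$ with $H\ge1$. By convexity, the mixture $(1-K/H)Q+(K/H)P_1$ has divergence at most $K$. As regret is non-negative,
\begin{equation}\label{eq:mix}
\mathcal R(K)\ge(K/H)\,\E_{P_1}R_T .
\end{equation}

\emph{A hidden peak.} The set $E=\{f:\|f\|_\infty<2,\ \max_{[0,1/2]^d}f<\max_\X f-1\}$ is open and non-empty, so $q=Q(E)>0$. Put $n=\lceil(2(1+\mathcal R(0))/q)^{1/d}\rceil$ and $w=1/(6n)$. The $n^d$ functions $\psi_i=5\varphi_{w,i}$, for $i\in\{1,4,\dots,3n-2\}^d$, have disjoint supports in $[0,1/2]^d$.

Run the policy with $F\sim Q$, and let $T_i$ be the event that it ever queries the support of $\psi_i$. On $E$ each such query costs at least $1$, so $\sum_i\Pr(E\cap T_i)\le\mathcal R(0)$. Some $i$ therefore has $\Pr(E\setminus T_i)\ge q/2$.

Let $P_1$ be the law of $F+\psi_i$, and couple the runs on $F$ and $F+\psi_i$ through the same noise and internal randomness. On $E\setminus T_i$ they coincide. Every queried value is then below $2$, whereas $\max(F+\psi_i)\ge3$. Hence $\E_{P_1}R_T\ge qT/2$. Lemma~\ref{lem:sobolev}(c) gives $\KL(P_1\|Q)\le Cn^{2\nu}\le C(1+\mathcal R(0))^{2\nu/d}$, and \eqref{eq:mix} proves \eqref{eq:trade}.

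\emph{A near-tie.} Let $\X_+$ and $\X_-$ be the parts of the cube with first coordinate at most $1/3$ and at least $2/3$, respectively. Fix a smooth $\psi$ with $|\psi|\le1$ and $\psi=\pm1$ on $\X_\pm$. Define
\[
\theta(f)=\tfrac12\Bigl(\max_{\X_+}f-\max_{\X_-}f\Bigr),\qquad f^\circ=f-\theta(f)\psi .
\]
Then $f^\circ$ has equal maxima on $\X_+$ and $\X_-$. In the decomposition $F=F'+\zeta\psi$ we have $\theta(F)=\theta(F')+\zeta$ and $F^\circ=(F')^\circ$.

Consider the event that the maximum of $F^\circ$ over the closed middle slab is strictly below its global maximum. This is an open, non-empty condition on $F$, and it depends only on $F'$. For a large constant $A$, its intersection $E'$ with $\{|\theta(F')|\le A\}$ still has positive probability.

Put $\epsilon=\sigma/(4\sqrt T)$. Let $P_1$ be the law of $F^\circ+\vartheta\psi$, where $F'$ is conditioned on $E'$ and $\vartheta$ is independent and uniform on $[-2\epsilon,-\epsilon]\cup[\epsilon,2\epsilon]$. Under $Q$, given $F'$ in $E'$, the density of $\theta(F)$ is at least $c$ on $[-\sigma,\sigma]$. The law of $(F',\vartheta)$ therefore has density at most $C/\epsilon$ with respect to the $Q$-law of $(F',\theta(F))$. By data processing, $\KL(P_1\|Q)\le C\log T$.

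Condition on $F'$ and $|\vartheta|$. The two equally likely objectives $F^\circ\pm|\vartheta|\psi$ differ by at most $4\epsilon$ everywhere. The laws of their transcripts thus have divergence at most $T(4\epsilon)^2/(2\sigma^2)=1/2$, and total variation at most $1/2$ by Pinsker's inequality. Both objectives have maximum $\max F^\circ+|\vartheta|$, so the two regrets of any design sum to at least $2\epsilon$. Integrating against the minimum of the two transcript densities shows that the two expected cumulative regrets sum to at least $\epsilon T$. Hence $\E_{P_1}R_T\ge\sigma\sqrt T/8$, and \eqref{eq:mix} proves \eqref{eq:root}.
\end{proof}

\end{document}
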